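**Highlights**

Claude

*Autonomous unpublished manuscript*

- The maximum likelihood estimator in the Linkage Model is asymptotically normal for dense, weakly informative and unphased markers.
- An explicit condition on the markers is necessary and sufficient for a non-degenerate Fisher information.
- The estimators of the ancestry and of the admixture time attain the optimal rates, which can differ.

# Central Limit Results for the Linkage Model under a Sharp Condition on the Markers

**Abstract.** The Linkage Model is a Hidden Markov Model for the genome of an individual with ancestry proportions $q$ from $K$ populations and admixture time $r$. Heinzel (2025a) gives a central limit theorem for the maximum likelihood estimator of $(q,r)$. It treats haploid data with well-spaced markers and assumes that the Fisher information per marker has an invertible limit.

We replace these hypotheses by one condition on an explicit $K\times K$ matrix. This condition is necessary and sufficient for the Fisher information to have its maximal order. For a genome of length $n$ with signal strength $\sigma\le1$, the estimators of $q$ and $r$ then converge at the rates $(n\sigma)^{-1/2}$ and $(n\sigma^2)^{-1/2}$, which no estimator improves. They are asymptotically normal and efficient as soon as $n\sigma^2\to\infty$, the threshold for estimating $r$ consistently. Markers may be arbitrarily dense, allele frequencies may equal 0 or 1, and genotypes may be unphased.

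*Keywords: Linkage Model, Central Limit Results, Maximum Likelihood Estimator, Fisher Information, Minimax Rates, Unphased Data*

## 1 Introduction

In the Linkage Model of Falush et al. (2003), a chromosome is a mosaic of segments from $K$ ancestral populations. The proportions $q$ determine the origin of the segments, and the admixture time $r$ determines their length. We observe alleles at $M$ markers whose frequencies in the populations are known. This is an inhomogeneous Hidden Markov Model (HMM). Its limit $r=\infty$ is the Admixture Model, studied by Pfaffelhuber and Rohde (2022), Heinzel (2025b) and Dette et al. (2026).

For which marker sets is the maximum likelihood estimator (MLE) asymptotically normal, and at which rate? The closest result is due to Heinzel (2025a). It gives consistency and $\sqrt M$-normality for haploid data under six assumptions:

- (A1) The parameter set is compact.
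- (A2) The allele frequencies stay away from 0 and 1.
- (A3) A positive fraction of the runs of $L_Q$ consecutive markers contain $K-1$ frequency vectors which, together with $(1,\dots,1)$, form a matrix with smallest singular value at least $\sigma_Q>0$.
- (A4) A positive fraction of neighbouring markers have covariance bounded away from zero.
- (A5) The distances between neighbouring markers lie between two positive constants.
- (A6) The number of chromosomes is fixed.

The central limit theorem (CLT) there also assumes that the Fisher information per marker converges to a positive definite matrix. This property and the diploid case are left unproved.

For homogeneous HMMs, the asymptotic theory goes back to Baum and Petrie (1966), Leroux (1992) and Bickel et al. (1998). Chigansky (2009) treats continuous time, and Douc (2005) characterizes invertibility of the information in the stationary case. For inhomogeneous HMMs, Jensen (2011) assumes uniformly positive transitions and non-degenerate information, while Diehn et al. (2019) let the inhomogeneity vanish. Abraham et al. (2023) and Pham et al. (2026) obtain rates, but not limit laws, for homogeneous HMMs whose unknown emission laws merge. With dense markers, the switching probabilities tend to zero and arbitrarily many observations fall into one segment, so these results do not apply.

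We remove (A2), (A4), (A5), haploidy and both hypotheses on the information. We relax (A6), and we weaken (A3) to a condition that is necessary for information of full order. We also cover vanishing differentiation between the populations, where $q$ and $r$ have different rates. We first define the model and state the results. We then apply them to three marker designs and give the proofs.

## 2 Models

A *design* consists of $n_{\rm chr}$ chromosomes, marker positions $t_1,\dots,t_M$ on them, and known frequencies $p_{k,m}\in[0,1]$ for $k=1,\dots,K$, where $K\ge2$. The chromosomes are intervals of integer length, with total length $n$. Rounding a length up does not change the model.

**Definition 2.1 (Linkage Model).** Let $H\in\{1,2\}$ be the ploidy. Independently on each of the $H$ copies of each chromosome, the ancestry starts with law $q$ and is redrawn from $q$ at the points of a Poisson process of rate $r$. Let $Z_t\in\{1,\dots,K\}^H$ be the ancestry at position $t$. Given $Z$, the alleles $\xi^h_m$ are independent Bernoulli variables with means $p_{Z^h_{t_m},m}$. We observe $X_m=\sum_{h=1}^H\xi_m^h$.

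Over a distance $d$, one copy moves from $k$ to $l$ with probability $e^{-rd}1_{k=l}+(1-e^{-rd})q_l$. Thus $H=1$ is the model of Heinzel (2025a). It includes phased diploid data, by listing each chromosome twice. The case $H=2$ describes unphased genotypes. Markers with $p_{1,m}=\dots=p_{K,m}$ carry no information and are omitted from all sums.

We use orthonormal coordinates on the simplex, so that $\theta=(q,r)\in\mathbb R^K$. The true parameter is $\theta^0$. We write $\ell(\theta)=\log\mathbb P_\theta(X)$, without dividing by $M$, and $I(\theta)=\mathbb E_\theta[\nabla\ell\,\nabla\ell^\top]$. The MLE $\hat\theta=(\hat q,\hat r)$ is any maximizer of $\ell$ over a set $\Theta$.

Cut the chromosomes into *blocks* $b=1,\dots,n$ of length one, each marker belonging to one block. A *window* $W$ is a run of $|W|$ consecutive blocks on one chromosome.

**Definition 2.2 (Signal strength).** Let $\eta_m=\max_{k,l}(\operatorname{logit}p_{k,m}-\operatorname{logit}p_{l,m})^2$, with $\eta_m=\infty$ if some frequency is 0 or 1. Put
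$$s_b=\min\Big(1,\sum_{m\in b}\eta_m\Big),\qquad \sigma=\Big(\frac1n\sum_bs_b^2\Big)^{1/2},\qquad D=\operatorname{diag}\big(\sqrt{n\sigma},\dots,\sqrt{n\sigma},\sqrt{n\sigma^2}\big).$$
The last entry of $D$ belongs to $r$. We assume $\sigma>0$.

**Definition 2.3 (Separation).** For a window $W$, let
$$\delta_W(k,l)=\sum_{m\in W}\Big[(\sqrt{p_{k,m}}-\sqrt{p_{l,m}})^2+(\sqrt{1-p_{k,m}}-\sqrt{1-p_{l,m}})^2\Big],\qquad G_W=\big(e^{-\delta_W(k,l)}\big)_{k,l}.$$
Throughout, $v$ denotes a unit vector in $\mathbb R^K$ with $\sum_kv_k=0$. For $w\in\mathbb N$, put
$$\gamma_w(v)=\frac1n\sum_{|W|\le w}v^\top G_Wv,\qquad \gamma_w=\min_v\gamma_w(v).$$

The matrix $G_W$ is the Gaussian kernel matrix of $K$ points in a Euclidean space. It is therefore positive semidefinite, and positive definite if the points are distinct. Neither $\sigma$ nor $\gamma_w$ depends on $\theta$.

## 3 Main Results

We fix $K$ and $H$ and consider any sequence of designs, not necessarily nested. All limits, and the word "eventually", refer to this sequence.

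**Assumption 3.1.**

- (B1) $\Theta$ is a fixed compact subset of $\{\min_kq_k>0,\ 0<r<\infty\}$ with non-empty interior, and $n_{\rm chr}/n\to0$.
- (B2) There is a $w\in\mathbb N$ with $\liminf\gamma_w/\sigma>0$.

**Theorem 1 (Consistency of the MLE with optimal rates).** *Let Assumption 3.1 hold. Then, for every $\nu\ge2$,*
$$\limsup\ \sup_{\theta^0\in\Theta}\mathbb E_{\theta^0}|D(\hat\theta-\theta^0)|^\nu<\infty .$$
*Conversely, there is a $c>0$ such that, for every design and every estimator $(\tilde q,\tilde r)$,*
$$\sup_{\theta\in\Theta}\mathbb P_\theta\Big(|\tilde q-q|\ge \frac{c}{\sqrt{1+n\sigma}}\Big)\ge\frac14,\qquad \sup_{\theta\in\Theta}\mathbb P_\theta\Big(|\tilde r-r|\ge \frac{c}{\sqrt{1+n\sigma^2}}\Big)\ge\frac14 .$$

Under Assumption 3.1, uniformly consistent estimation of $\theta$ is thus possible exactly when $n\sigma^2\to\infty$. The CLT holds in this whole range.

**Theorem 2 (Central Limit Theorem for the MLE).** *Let Assumption 3.1 hold. There are $c,C>0$ such that eventually*
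$$cD^2\preceq I(\theta)\preceq CD^2\qquad\text{for all }\theta\in\Theta.$$
*If $n\sigma^2\to\infty$ and $\theta^0$ is an interior point of $\Theta$, then*
$$I(\theta^0)^{1/2}(\hat\theta-\theta^0)=I(\theta^0)^{-1/2}\nabla\ell(\theta^0)+o_P(1)\ \Longrightarrow\ \mathcal N(0,\mathrm{Id}_K).$$
*All moments of the left side converge, and $2(\ell(\hat\theta)-\ell(\theta^0))\Rightarrow\chi^2(K)$.*

Condition (B2) cannot be weakened, in the following sense.

**Theorem 3 (Invertibility of the Fisher information).** *Let (B1) hold and let $\theta^0\in\Theta$.*

*(a) Condition (B2) holds if and only if $\liminf\lambda_{\min}(D^{-1}I(\theta^0)D^{-1})>0$.*

*(b) The following are equivalent:*

1. *$\liminf\gamma_w>0$ for some $w$.*
2. *$\liminf\lambda_{\min}(I(\theta^0))/n>0$.*
3. *There are estimators $\tilde\theta$ for which $\sqrt n(\tilde\theta-\theta)$ is tight under $\mathbb P_\theta$, uniformly in $\theta\in\Theta$.*

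**Remark 3.2.** The model is locally asymptotically normal (Proposition 5.10). Hence the expansion in Theorem 2 says that the MLE is efficient in the sense of Hájek and Le Cam. The $\chi^2$ limit gives confidence regions without computing $I$ or $\sigma$.

## 4 Application to Marker Designs

**Corollary 4.1 (Well-spaced markers).** *Assume only (A1), (A3), (A5) and (A6), with $\Theta$ as in (B1), and let $H\in\{1,2\}$. Then the MLE is strongly consistent as markers are added, the eigenvalues of $I(\theta^0)/M$ eventually lie between two positive constants, and Theorem 2 applies. If $I(\theta^0)/M$ has a limit $J$, then $J$ is positive definite, and $\sqrt M(\hat\theta-\theta^0)\Rightarrow\mathcal N(0,J^{-1})$ for interior $\theta^0$.*

*Proof.* Take the chromosomes as short as possible. By (A5) and (A6), $n\asymp M$, each block contains boundedly many markers, and a run of $L_Q$ markers on a chromosome lies in a window of bounded length $w$.

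Apply the matrix in (A3) to the difference of the $k$th and $l$th coordinate vectors. This gives $\delta_W(k,l)\ge\sigma_Q^2$ for all $k\ne l$, in at least $cn$ windows. By compactness, the smallest eigenvalue of such a $G_W$ is bounded below. Hence $\gamma_w\ge c$, and $\sigma\ge c$ by (4) below. Now use Theorems 1 and 2 and the Borel–Cantelli lemma. ∎

**Example 4.2 (Collinear populations).** Let $K\ge3$, let the markers have unit spacing, and let $p_{k,m}=p_k$ with distinct $p_1,\dots,p_K\in[0,1]$. Then (A3) fails, and the Admixture Model identifies only $\sum_kq_kp_k$. However, $\gamma_1\ge c$. In the Linkage Model, the MLE of all of $(q,r)$ is therefore $\sqrt M$-normal, even from unphased data.

**Example 4.3 (Old admixture in a fixed genome).** Fix the chromosomes. Let the true admixture time and its parameter range grow in proportion to $\rho\to\infty$. Multiplying all distances by $\rho$ gives our setting with $n\asymp\rho$.

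Take $K=2$ and $M\ge2n$ equally spaced markers, with frequencies away from 0 and 1 and $(p_{1,m}-p_{2,m})^2\asymp F$. Then $\gamma_1\asymp\sigma\asymp\min(1,MF/\rho)$. The error of $\hat q$ and the relative error of the estimated time have the orders
$$\min(\rho,MF)^{-1/2}\qquad\text{and}\qquad\min\big(\rho,(MF)^2/\rho\big)^{-1/2},$$
truncated at one. The admixture can be dated consistently exactly when $\rho=o((MF)^2)$, and the CLT then holds.

## 5 Proofs of the Main Results

We first prove a quantitative form of identifiability. Consistency, the CLT and the necessity of (B2) follow in this order.

All bounds are uniform on a compact convex neighbourhood $\Theta'$ of $\Theta$ in $\{\min_k q_k>0,\ 0<r<\infty\}$. We write $\|\cdot\|_\nu$ for the norm of $L^\nu(\mathbb P_\theta)$, where $\theta$ is the parameter at which the function is evaluated. Constants may depend on $K$, $\Theta'$ and $\nu$. Where (B2) is used, they may also depend on $w$ and on a $\kappa>0$ with $\gamma_w\ge\kappa\sigma$. The data take finitely many values, and their support does not depend on $\theta\in\Theta'$.

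Let $\ell_W=\ell_{a,b}$ be the log-likelihood of the data in the window $W=\{a,\dots,b\}$, with $\ell_{a,b}=0$ for $a>b$. Telescoping gives
$$\ell=\sum_{a\le b}\psi_{a,b},\qquad\psi_{a,b}=\ell_{a,b}-\ell_{a+1,b}-\ell_{a,b-1}+\ell_{a+1,b-1},\tag{1}$$
where $\psi_{a,b}=0$ for blocks on different chromosomes.

The process $Z$ is stationary and reversible. On a window starting at $x_0$, one copy has log-density
$$\log q_{Z_{x_0}}+\sum_{\text{jumps }t}\log(rq_{Z_t})-r\int(1-q_{Z_t})\,dt.\tag{2}$$
So the log-density of $Z$ is a sum $g=\sum_ig_i$ of functions of single blocks, whose $\theta$-derivatives have bounded moments of all orders. On windows of bounded length, the $\theta$-derivatives of the law of $Z$ have bounded total variation, also given the state at either end.

Let $\bar p_m=K^{-1}\sum_kp_{k,m}$, and let $u_m\in\mathbb R^K$ have entries $u_{k,m}=(p_{k,m}-\bar p_m)/\sqrt{\bar p_m(1-\bar p_m)}$. The ratios $p_{k,m}/\bar p_m$ and $(1-p_{k,m})/(1-\bar p_m)$ are at most $K$ and lie between $e^{\pm\sqrt{\eta_m}}$. Hence
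$$|p_{k,m}-\bar p_m|\le C\min(1,\sqrt{\eta_m})\,\bar p_m(1-\bar p_m),\qquad |u_m|^2\le C\min(1,\eta_m).\tag{3}$$

The $m$th term of $\delta_W(k,l)$ is at most $2(u_{k,m}^2+u_{l,m}^2)$. If $\eta_m<1$, it equals $\frac14(u_{k,m}-u_{l,m})^2(1+O(\sqrt{\eta_m}))$. Put $s_W=\sum_{b\in W}s_b$. Since $v^\top G_Wv=-\sum_{k,l}v_kv_l(1-e^{-\delta_W(k,l)})$, we get
$$v^\top G_Wv\le C\min\Big(1,\sum_{m\in W}|u_m|^2\Big)\le Cs_W,\tag{4}$$
$$v^\top G_Wv=\tfrac12\sum_{m\in W}\langle v,u_m\rangle^2+O(s_W^{3/2})\qquad\text{if }s_W<1.\tag{5}$$
In particular, $\gamma_w\le Cw^2\sigma$ for every design.

**Lemma 5.1 (Moment bound).** *Let $\nu\ge2$, and let each $f_b$ be a centred function of the path and the data on the blocks $b,\dots,b+j$. Then $\|\sum_bf_b\|_\nu\le C(1+j)(\sum_b\|f_b\|_\nu^2)^{1/2}$.*

*Proof.* Let $\mathcal F_i$ be generated by the path and the data up to block $i$, and let $\Pi_i=\mathbb E[\cdot|\mathcal F_i]-\mathbb E[\cdot|\mathcal F_{i-1}]$. We have $\Pi_if_b=0$ for $i>b+j$, and always $\|\Pi_if_b\|_\nu\le2\|f_b\|_\nu$. Moreover, $\mathbb E[f_b|\mathcal F_{b-1}]$ is a centred function of the state at the left end of block $b$. Thus $\|\Pi_if_b\|_\nu\le Ce^{-c(b-i)}\|f_b\|_\nu$ for $i<b$. Apply Burkholder's inequality to $\sum_b\Pi_{b+h}f_b$ and sum over $h\le j$. ∎

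### 5.1 Identifiability

In this subsection, Assumption 3.1 holds, $\nu\ge2$ is fixed, and all claims hold eventually, uniformly in $\theta,\theta'\in\Theta'$.

**Proposition 5.2 (Separating statistic).** *There is a statistic $T$ with $\mathbb E_\theta T-\mathbb E_{\theta'}T\ge c|D(\theta-\theta')|$ whose $\nu$th absolute central moment is at most 1 under both parameters.*

Let $d_b(j)$ be the maximum of $\mathbb E_\theta f-\mathbb E_{\theta'}f$ over functions $f$ of the data in the blocks $b,\dots,\min(b+j,n)$ that have $L^\nu$-norm at most 1 under both parameters. Put $\bar d(j)=n^{-1}\sum_bd_b(j)$, which is nondecreasing in $j$.

We bound $\bar d(j)$ from below. As in Heinzel (2025a), we begin with means and covariances. Weighted covariances are also a standard tool for dating admixture (Loh et al., 2013).

**Lemma 5.3 (Linear statistics).** *There are a constant $\sigma_0>0$ and a selection of markers such that the sums over the selected markers*
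$$U_b=\sum_{m\in b}u_mu_m^\top,\qquad T_b=\sum_{m\in b}u_m\frac{X_m/H-\bar p_m}{\sqrt{\bar p_m(1-\bar p_m)}}$$
*satisfy $\operatorname{tr}U_b\le C\sigma$, $\sum_b\operatorname{tr}U_b\ge cn\sigma$ and $\|T_b\|_{2\nu}\le C\sqrt\sigma$. If $\sigma\le\sigma_0$, then $\sqrt\sigma|q-q'|\le C\bar d(0)$.*

*Proof.* We have $\sum_{|W|\le w}s_W^2\le w^3n\sigma^2$. By (4), for a large constant $B$, the windows with $s_W>B\sigma$ contribute at most $\kappa\sigma/2$ to $\gamma_w(v)$. Choose $\sigma_0<1/B$ so small that, for $\sigma\le\sigma_0$, the error terms in (5) of the other windows contribute at most $\kappa\sigma/4$.

If $\sigma\le\sigma_0$, select all markers in the blocks with $s_b\le B\sigma$. Then $\operatorname{tr}U_b\le C\sigma$, and $\sum_bv^\top U_bv\ge cn\sigma$ for all $v$.

If $\sigma>\sigma_0$, select markers in each block until $\sum|u_m|^2\ge1$ or none is left. The two trace bounds follow from (3), (4) and (B2).

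Given $Z$, the terms of $T_b$ are independent. They are bounded by $C\sqrt\sigma$ because of (3), and their means and variances are $O(|u_m|^2)$. Rosenthal's inequality gives the bound on $T_b$. Finally, $\mathbb E_\theta T_b=U_bq$. For the last claim, take $f=\langle v,T_b\rangle/(C\sqrt\sigma)$ with $v$ in the direction of $q-q'$. ∎

**Lemma 5.4 (Identifying $r$).** *For every $\epsilon>0$ there are $j$ and $C_\epsilon$ such that*
$$|r-r'|\le\epsilon|q-q'|+C_\epsilon\bar d(j)/\sigma.$$

*Proof.* By symmetry, assume $r\le r'$. Let $\Sigma_q=\operatorname{diag}(q)-qq^\top$ and $V_b=\Sigma_q^{1/2}U_b\Sigma_q^{1/2}$, with $V_b=0$ outside $1\le b\le n$. The entries of $u_m$ sum to zero, so $\operatorname{tr}V_b\asymp\operatorname{tr}U_b$.

We find a large lag by van der Corput's argument. For integers $h_0\ge2$ and $N$ with $Nh_0\le n$, the Cauchy–Schwarz inequality gives
$$\sum_{b\in\mathbb Z}\operatorname{tr}\Big[\Big(\sum_{i=0}^{N-1}V_{b+ih_0}\Big)^2\Big]\ge\frac{(N\sum_b\operatorname{tr}V_b)^2}{K(n+Nh_0)}\ge cN^2n\sigma^2 .$$
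The diagonal terms contribute at most $CNn\sigma^2$. Fix a large $N$, independent of $h_0$. Then some $h\in[h_0,Nh_0]$ satisfies
$$\sum_b\operatorname{tr}(V_bV_{b+h})\ge cn\sigma^2,\tag{6}$$
with $c$ independent of $h_0$. Since $hn_{\rm chr}=o(n)$, we may restrict this sum, and those below, to pairs of blocks on one chromosome.

For $\tilde\theta=(\tilde q,\tilde r)$, the transition probabilities give
$$Q(\tilde\theta):=\frac Hn\sum_b\operatorname{tr}\big(\Sigma_q\operatorname{Cov}_{\tilde\theta}(T_b,T_{b+h})\big)=\frac1n\sum_b\sum_{\substack{m\in b\\ m'\in b+h}}e^{-\tilde r(t_{m'}-t_m)}(u_m^\top\Sigma_qu_{m'})(u_m^\top\Sigma_{\tilde q}u_{m'}),$$
where the markers are the selected ones. Here $|t_{m'}-t_m-h|\le1$. With constants independent of $h$, (6) and $\operatorname{tr}U_b\le C\sigma$ yield
$$Q(q,r)-Q(q,r')\ge c\sigma^2he^{-r'h}(r'-r),\qquad|Q(q,r')-Q(q',r')|\le C\sigma^2e^{-r'h}|q-q'|.$$
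The moment bound on $T_b$ gives $|Q(\theta)-Q(\theta')|\le C\sigma\bar d(h)$. Hence $r'-r\le C|q-q'|/h+Ce^{r'h}\bar d(h)/\sigma$. Choose $h_0$ large and $j=Nh_0$. ∎

For $\sigma>\sigma_0$, the means need not identify $q$, as Example 4.2 shows. We use products over several windows instead. In homogeneous models, Allman et al. (2009) and Alexandrovich et al. (2016) use the same principle: products of distinct laws become linearly independent. Here we must also undo the loss of phase and the recombination inside the windows.

**Lemma 5.5 (Identifying $q$).** *There is a constant $j$ such that, if $\sigma>\sigma_0$,*
$$|q-q'|\le C\big(\bar d(j)+|r-r'|\big).$$

*Proof.* Let $q\ne q'$ and $v=(q-q')/|q-q'|$.

*Step 1: a separated set of populations.* By (B2), at least $cn$ windows of length at most $w$ have $v^\top G_Wv\ge c$. In such a window, join $k$ and $l$ if $\delta_W(k,l)\le\tau$. Replacing each population by a representative of its connected component changes the entries of $G_W$ by at most $C\sqrt\tau$. Therefore
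$$c\le\Big(\sum_A|v(A)|\Big)^2+C\sqrt\tau,$$
where $A$ runs over the components and $v(A)=\sum_{k\in A}v_k$. For a small constant $\tau$, some component has $|v(A)|\ge c$.

By the pigeonhole principle, one set $A$ serves for $cn$ windows. In them, $\delta_W(k,l)>\tau$ for all $k\in A$ and $l\notin A$. Averaging shows that, for a large constant $j$, at least $cn$ of the runs $b,\dots,b+j$ contain $|A||A^c|$ of these windows, with at least one block between any two. Only $jn_{\rm chr}=o(n)$ runs meet more than one chromosome, and we discard them.

Fix a remaining run $b,\dots,b+j$, with end points $x_0<x_1$. Label its chosen windows $W_\alpha$, $\alpha\in A\times A^c$.

*Step 2: one statistic for each pair.* Let $\alpha=(k,l)$. In $W_\alpha$, name the alleles so that $p_{k,m}+p_{l,m}\le1$. Then the $m$th term of $\delta_{W_\alpha}(k,l)$ is at most $2(p_{k,m}-p_{l,m})^2/(p_{k,m}+p_{l,m})$.

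Sort the markers with $p_{k,m}\ne p_{l,m}$ into $2K$ classes, by the sign of $p_{k,m}-p_{l,m}$ and by a population of smallest frequency. From one class, whose minimizing population we call $k_\alpha$, we can choose markers with
$$\mu:=\sum_m\frac{(p_{k,m}-p_{l,m})^2}{p_{k,m}+p_{l,m}}\in[c,2],$$
because each term is at most 1. For the first copy of the chromosome, define
$$S_\alpha=\sum_ma_m(\xi^1_m-p_{k_\alpha,m}),\qquad a_m=\frac{|p_{k,m}-p_{l,m}|}{p_{k,m}+p_{l,m}}.$$
Let $S_\alpha^E$ be the part of this sum located in an interval $E$.

For $0\le x\le1$, the mean of $e^{-xa_m(\xi_m^1-p_{k_\alpha,m})}$ is largest under ancestry $k_\alpha$. There it lies between $1$ and $\exp(p_{k_\alpha,m}a_m^2/2)$. Since $\sum_m p_{k_\alpha,m}a_m^2\le\mu$,
$$\mathbb E[e^{-xS_\alpha^E}\mid Z]\le C,\qquad\mathbb E[e^{-xS_\alpha^E}\mid Z^1\equiv k_\alpha\text{ on }W_\alpha]\ge1.\tag{7}$$

Let $\chi_{\alpha,z}(y)$ be the mean of $e^{-\mathrm iyS_\alpha}$ under constant ancestry $z$. Under the constant ancestries $k$ and $l$, the means of $S_\alpha$ differ by $\mu$ and the variances are at most $\mu$. Thus
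$$|\chi_{\alpha,k}(y)-\chi_{\alpha,l}(y)|\ge c|y|-Cy^2\qquad(|y|\le1).\tag{8}$$

*Step 3: undoing the loss of phase.* For an interval $E\subset[x_0,x_1]$ and complex $\zeta=(\zeta_\alpha)$, put
$$\varphi_\theta(E;\zeta)=\mathbb E_\theta\exp\Big(-\sum_\alpha\zeta_\alpha S_\alpha^E\Big).$$
For real $y$ and $\zeta=\mathrm iy$, the power $\varphi_\theta^H$ is the mean of a function of the observed data with modulus one. For both values of $H$, this and (2) give
$$|\varphi_\theta^2-\varphi_{\theta'}^2|\le Cd_b(j),\qquad|\varphi_\theta-\varphi_{\theta'}|\le C|\theta-\theta'|\qquad(\zeta=\mathrm iy).\tag{9}$$

We show that $\Phi=\varphi_\theta+\varphi_{\theta'}$ is rarely small. It is entire, and by (7) it is bounded by a constant $C_0\ge1$ when all $\operatorname{Re}\zeta_\alpha\in[0,1]$. With probability at least $c$, the first copy has ancestry $k_\alpha$ throughout $W_\alpha$ for every $\alpha$. So (7) also gives $\Phi\ge c$ when all $\zeta_\alpha\in\{0,\frac12\}$.

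Hirschman's (1953) form of the three-lines theorem implies that an entire function with $|f|\le1$ on $0\le\operatorname{Re}\zeta\le1$ satisfies
$$\int_{\mathbb R}\log|f(\mathrm iy)|\,\frac{dy}{\cosh\pi y}\ge2\log|f(1/2)|.$$
Let $\omega_1$ be the probability measure with mass $\frac12$ at 0 and density $1/(2\cosh\pi y)$ elsewhere. Let $\omega$ be its product over $\alpha$, and put $\|f\|_\omega=\int|f(\mathrm iy)|\,\omega(dy)$.

Set any subset of the variables to zero, and apply the inequality to $\Phi/C_0$ in the others, one at a time. This gives $\int\log(C_0/|\Phi(\mathrm iy)|)\,\omega(dy)\le C$. Hence $\omega(|\Phi|<e^{-R})\le C/R$ for every $R>0$. With (9), we obtain for every $E$
$$\|\varphi_\theta(E)-\varphi_{\theta'}(E)\|_\omega\le\beta:=Ce^Rd_b(j)+C|\theta-\theta'|/R.\tag{10}$$

*Step 4: undoing recombination.* Let $\phi_q(x)=\varphi_{(q,0)}([x_0,x])$ be the transform without redraws. Conditioning on the first redraw after $x_0$ gives
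$$\varphi_\theta([x_0,x])=e^{-r(x-x_0)}\phi_q(x)+\int_{x_0}^xre^{-r(t-x_0)}\phi_q(t)\,\varphi_\theta((t,x])\,dt.$$
Subtract the same identity for $\theta'$. All transforms have modulus at most one at $\zeta=\mathrm iy$, so (10) yields
$$\|\phi_q(x)-\phi_{q'}(x)\|_\omega\le C(\beta+|r-r'|)+C\int_{x_0}^x\|\phi_q(t)-\phi_{q'}(t)\|_\omega\,dt.$$
Gronwall's inequality at $x=x_1$ gives
$$\int\Big|\sum_z(q_z-q'_z)\prod_\alpha\chi_{\alpha,z}(y_\alpha)\Big|\,\omega(dy)\le C(\beta+|r-r'|).\tag{11}$$

*Step 5: interpolation.* Consider the functions $z\mapsto\int h(y)\chi_{\alpha,z}(y)\,\omega_1(dy)$ with complex $h$ bounded by a constant. Because of the atom at 0, they include the constants. By (8), $\int|\chi_{\alpha,k}-\chi_{\alpha,l}|\,d\omega_1\ge c$ for $\alpha=(k,l)$. So they also include a function $f_\alpha$ with $f_\alpha(k)=1$ and $f_\alpha(l)=0$. On $\{1,\dots,K\}$,
$$1_A=1-\prod_{k\in A}\Big(1-\prod_{l\notin A}f_{(k,l)}\Big).$$
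Each $f_\alpha$ occurs at most once in each term of the expanded product. Hence $1_A(z)=\int h(y)\prod_\alpha\chi_{\alpha,z}(y_\alpha)\,\omega(dy)$ for some $h$ with $|h|\le C$. Now (11) gives
$$c|q-q'|\le|q(A)-q'(A)|\le C(\beta+|r-r'|).$$
For a large constant $R$, the term $C|q-q'|/R$ in $\beta$ is absorbed on the left. Averaging over the $cn$ runs from Step 1 proves the lemma. ∎

*Proof of Proposition 5.2.* If $\sigma\le\sigma_0$, combine Lemmas 5.3 and 5.4. Otherwise, combine Lemma 5.5 with Lemma 5.4 for a small $\epsilon$. In both cases, for a constant $j$,
$$\bar d(j)\ge c\big(\sqrt\sigma|q-q'|+\sigma|r-r'|\big)\ge c|D(\theta-\theta')|/\sqrt n.$$
Let $f_b$ attain $d_b(j)$ and put $T=\sum_bf_b/(C\sqrt n)$. Lemma 5.1 bounds its central moments. ∎

### 5.2 Consistency

We now bound the terms in (1). These bounds hold for every design.

The first lemma gives forgetting per unit of length, whatever the number of observations. It uses the contraction of convex functionals by Dobrushin's coefficient (Cohen et al., 1993). Related bounds in the mean are due to Boyen and Koller (1998), McDonald and Yüksel (2020), and Kim and Mehta (2023).

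**Lemma 5.6 (Forgetting).** *Fix any set of markers on a chromosome, and let $\mathcal X_t$ be generated by their data at positions $\le t$. Let $F$ be a function of the path up to $x_0\le t$. Let $\mathcal H$ be generated by any hidden states at positions $\ge t$ and any data at positions $>t$. Then*
$$\big\|\mathbb E[F|\mathcal X_t\vee\mathcal H]-\mathbb E[F|\mathcal X_t]\big\|_2\le e^{-c(t-x_0)}\|F\|_2.$$
*The same holds with left and right exchanged.*

*Proof.* For a stochastic matrix $P$, let $\tau(P)$ be the largest total variation distance between two rows. For a signed measure $\mu$, put $N(\mu)=\|\mu\|_1-|\mu(1)|$. We can split $\mu$ into a part of mass zero and norm $N(\mu)$ and a part of constant sign. Hence $N(\mu P)\le\tau(P)N(\mu)$.

For a probability vector $\pi$ and a function $f$, we have $\operatorname{Var}_\pi f=\int_{\mathbb R}N((f-x)\pi)\,dx$. If $Y\sim\pi$ and $Y'\sim P(Y,\cdot)$, it follows that
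$$\operatorname{Var}\mathbb E[f(Y)|Y']\le\tau(P)\operatorname{Var}f(Y).\tag{12}$$

Let $P_d$ be the transition matrix of $Z$ over a distance $d$. For $H=1$, $\tau(P_d)=e^{-rd}$. For $H=2$, the states $(k,l)$ and $(k',l')$ both move to $(k,l')$ with probability at least $e^{-rd}(1-e^{-rd})\min_iq_i$. Since $\tau(P_d)\le\tau(P_{d/i})^i$ for all $i\in\mathbb N$, we get $\tau(P_d)\le e^{-cd}$ in both cases.

By the Markov property, the square of the norm in the lemma is at most
$$V(t)=\|\mathbb E[F|\mathcal X_t,Z_t]\|_2^2-\|\mathbb E[F|\mathcal X_t]\|_2^2 .$$
Across a distance $d$ without markers, (12), applied given the past data, multiplies $V$ by at most $e^{-cd}$. Adding an observation at the current position leaves the first term unchanged and can only increase the second. Finally, $V(x_0)\le\|F\|_2^2$. Reversibility gives the mirrored claim. ∎

As in Bickel and Ritov (1996), we write derivatives as conditional cumulants.

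**Lemma 5.7 (Conditional cumulants).** *Let $F_1,\dots,F_k$, $k\le4$, be functions of the path on the blocks $b_1\le\dots\le b_k$ of one chromosome, with bounded moments of all orders. Let $\mathrm{cum}_E$ be their joint cumulant given the data $X_E$ in a set $E$ of blocks. Then $\|\mathrm{cum}_E\|_\nu\le Ce^{-c(b_k-b_1)}$. For $a\le b_1$ and $b\ge b_k$,*
$$\|\mathrm{cum}_{E\cup\{b\}}-\mathrm{cum}_E\|_\nu\le Ce^{-c(b-b_1)},\qquad\|\mathrm{cum}_{E\cup\{a\}}-\mathrm{cum}_E\|_\nu\le Ce^{-c(b_k-a)}.$$

*Proof.* The cumulant is a polynomial in conditional moments, which are bounded in every $L^\nu$. By Hölder's inequality, an exponential bound in $L^1$ on such a quantity gives one in every $L^\nu$.

Let $F$ and $F'$ be products of variables to the left and right of a gap of length $d$ that ends at $t$. Then
$$\operatorname{Cov}(F,F'|X_E)=\mathbb E\big[(\mathbb E[F|X_E,Z_{\ge t}]-\mathbb E[F|X_E])F'\,\big|\,X_E\big]$$
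has $L^1$-norm at most $Ce^{-cd}$ by Lemma 5.6. The cumulant vanishes if all moments factorize across a gap, and the largest gap has length at least $(b_k-b_1)/3-1$. This proves the first bound.

By Lemma 5.6, adding block $b$ changes each conditional moment by at most $Ce^{-c(b-b_k)}$ in norm. Use this if $b-b_k\ge b_k-b_1$, and the first bound otherwise. The last claim is symmetric. ∎

**Proposition 5.8 (Size of the terms).** *Let $\partial$ be a partial derivative in $\theta$ of order one or two. Then $\|\partial\psi_{a,a}\|_\nu\le C\sqrt{s_a}$. If $a<b$, or if $a=b$ and $\partial$ involves $r$, then*
$$\|\partial\psi_{a,b}\|_\nu\le C\sqrt{s_as_b}\,(1+b-a)^{-3}.\tag{13}$$
*The derivative $\partial_v$ in $q$ along $v$ satisfies*
$$\|\partial_v\psi_{a,a}\|_2^2\le C\big(v^\top G_{\{a\}}v+s_a^{3/2}\big).\tag{14}$$

*Proof.* Write $U=\mathcal O(x)$ if, for every $\nu$, the function $U$ and its first two derivatives have $L^\nu$-norm at most $Cx$. Then $\mathcal O(x)\mathcal O(y)=\mathcal O(xy)$. Call a block $a$ *weak* if $s_a<1$.

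*Step 1: one block.* If $s_a=1$, the claims on $\psi_{a,a}$ follow from (2). Let $a$ be weak. Let $B_m$ be the mass function of $\operatorname{Bin}(H,\bar p_m)$, and put
$$e_m(z)=\frac{\mathbb P(X_m\mid Z_{t_m}=z)}{B_m(X_m)}-1.$$
Then $|e_m|\le C\sqrt{\eta_m}$ and $1+e_m\ge c$. Since $e_m(z)$ is centred under $B_m$, also $|\mathbb E[e_m(z)|Z]|\le C\eta_m$.

For a deterministic path $z$, let $\Lambda(z)=\sum_{m\in a}e_m(z_{t_m})$ and $L(z)=\prod_{m\in a}(1+e_m(z_{t_m}))$. We have $|\log L-\Lambda|\le Cs_a$. By Hoeffding's lemma, $\Lambda(z)$ is sub-Gaussian given $Z$, with mean and variance proxy $O(s_a)$. Uniformly in $z$, therefore,
$$\|\Lambda(z)\|_\nu\le C\sqrt{s_a},\qquad\|L(z)-1-\Lambda(z)\|_\nu\le Cs_a,\qquad\|1/L(z)\|_\nu\le C.\tag{15}$$

Up to a term free of $\theta$, we have $\psi_{a,a}=\log F$ with $F=\int L(z)\,\mathbb P_\theta(dz)$. By (2), (15) and Minkowski's inequality,
$$F=1+\int\Lambda(z)\,\mathbb P_\theta(dz)+\mathcal O(s_a)=1+\mathcal O(\sqrt{s_a}).$$
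Jensen's inequality then gives $1/F=\mathcal O(1)$. The integral equals
$$\sum_{m\in a}\Big(\frac{\operatorname{Bin}(H,\langle q,p_{\cdot,m}\rangle)(X_m)}{B_m(X_m)}-1\Big),$$
which does not depend on $r$. This proves the first two claims for $a=b$.

Given $Z$, the $\partial_v$-derivatives of these summands are independent, with means $O(\eta_m)$ and second moments $O(\langle v,u_m\rangle^2)$. So $\|\partial_v\psi_{a,a}\|_2^2\le C\sum_{m\in a}\langle v,u_m\rangle^2+Cs_a^2$, and (5) gives (14).

*Step 2: decay.* Let $a<b$, $E=\{a+1,\dots,b-1\}$ and $x=(1+b-a)^{-3}$. Let $Z^+$ be the state at the right end of $a$, and $Z^-$ the state at the left end of $b$. Given $X_E$, let $\pi$ and $\tilde\pi$ be their laws, and let $\Gamma$ be their joint law minus $\pi\otimes\tilde\pi$. Let $\pi'$ be the law of $Z^+$ given $X_{E\cup\{b\}}$.

Let $g=\sum_{i=a}^bg_i$ be as in (2). A first derivative $\partial_1$ of the log-likelihood of any part of the data is the conditional mean of $\partial_1g$. Differentiating a conditional cumulant either differentiates one argument or appends $\partial_1g$ as a new argument. The derivatives we need are thus sums of $O((b-a)^2)$ cumulants as in Lemma 5.7. That lemma gives
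$$\pi,\ \pi',\ \tilde\pi=\mathcal O(1),\qquad\Gamma=\mathcal O(x),\qquad\pi'-\pi=\mathcal O(x).\tag{16}$$

In $\partial\psi_{a,b}$, each cumulant appears as a double difference, with respect to adding $a$ and adding $b$. Its norm is at most $C\min(e^{-c(b-b_1)},e^{-c(b_k-a)})\le Ce^{-c(b-a)/2}$. This proves (13) if neither block is weak.

*Step 3: weak end blocks.* By reversibility, we may assume that $a$ is weak. Let $f_a(z^+)=\int L(z)\,\mathbb P_\theta(dz\mid Z^+=z^+)$. As in Step 1, $f_a=1+\mathcal O(\sqrt{s_a})$, and each $1/f_a(z^+)$ has bounded moments.

If $b$ is weak too, define $f_b$ likewise with $Z^-$. Bayes' formula and $\Gamma\mathbf 1=0$ give
$$\pi'-\pi=\frac{\Gamma(f_b-1)}{\langle\tilde\pi,f_b\rangle}=\mathcal O(x\sqrt{s_b}).$$
If $s_b=1$, the same bound is part of (16). In both cases, the Markov property gives
$$\psi_{a,b}=\log\frac{\langle\pi',f_a\rangle}{\langle\pi,f_a\rangle}=\int_0^1\frac{\langle\pi'-\pi,f_a-1\rangle}{\langle(1-t)\pi+t\pi',f_a\rangle}\,dt=\mathcal O(x\sqrt{s_as_b}).\qquad∎$$

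Put $\Delta(\theta)=D^{-1}\nabla\ell(\theta)$ and $J(\theta)=D^{-1}I(\theta)D^{-1}$. Each $\nabla\psi_{a,b}$ is centred, and $\mathbb E\nabla^2\ell=-I$. Also, $\sum_as_a\le n\sigma$ and $\sum_as_as_{a+j}\le n\sigma^2$.

Apply Lemma 5.1 to the terms of (1) with a fixed lag $j=b-a$, and sum over $j$. This bounds $\|\partial\ell-\mathbb E\partial\ell\|_\nu$ by $C\sqrt{n\sigma}$, and by $C\sqrt{n\sigma^2}$ if $\partial$ involves $r$. For every design, therefore,
$$\|\Delta(\theta)\|_\nu\le C,\qquad\big\|D^{-1}\nabla^2\ell(\theta)D^{-1}+J(\theta)\big\|_2\le C(n\sigma^2)^{-1/2}.\tag{17}$$
The lags $\ge j$ contribute at most $C/j$ to $\|\Delta(\theta)\|_2$.

*Proof of Theorem 1.* We use the method of Ibragimov and Has'minskii (1981), which Chigansky (2009) applied to HMMs. Let $D_1$ be $D$ with its diagonal entries below 1 replaced by 1, and put
$$Y(u)=\big(\mathbb P_{\theta^0+D_1^{-1}u}(X)/\mathbb P_{\theta^0}(X)\big)^{1/(2K)}.$$
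A change of measure and (17) give $\mathbb E_{\theta^0}|\nabla Y(u)|^{2K}\le C$.

Proposition 5.2 and Markov's inequality give $\sum_x\min(\mathbb P_\theta(x),\mathbb P_{\theta^0}(x))\le C|D(\theta-\theta^0)|^{-\nu}$. The squared Hellinger affinity is at most twice this sum, and the affinity is $\mathbb E_{\theta^0}Y^K$. Since $|D_1(\theta-\theta^0)|\le|D(\theta-\theta^0)|+C$ and $\nu$ is arbitrary, for every $N$ we eventually have
$$\mathbb E_{\theta^0}Y(u)\le C_N(1+|u|)^{-N}.$$

Cover $D_1(\Theta-\theta^0)$ by grid cubes $Q\subset D_1(\Theta'-\theta^0)$ of a small fixed side length. For every $\epsilon$ below this length, Morrey's inequality on subcubes of side $\epsilon$ gives
$$\sup_QY\le\epsilon^{-K}\int_QY+C\epsilon^{1/2}\Big(\int_Q|\nabla Y|^{2K}\Big)^{1/(2K)}.$$
Take expectations and optimize in $\epsilon$. For every $N$, this eventually gives $\mathbb E_{\theta^0}\sup_QY\le C_N(1+\operatorname{dist}(0,Q))^{-N}$. If $D_1(\hat\theta-\theta^0)\in Q$, then $\sup_QY\ge1$. Markov's inequality and summation over the cubes prove the moment bound.

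For the lower bounds, differentiate $\sqrt{\mathbb P_\theta}$ along a segment to get
$$\sum_x\big(\sqrt{\mathbb P_\theta(x)}-\sqrt{\mathbb P_{\theta'}(x)}\big)^2\le\tfrac14\sup_{\tilde\theta\in\Theta'}(\theta-\theta')^\top I(\tilde\theta)(\theta-\theta').\tag{18}$$
By (17), the right side is at most $C|D(\theta-\theta')|^2$. Take two points of $\Theta$ that differ only in $q$, by $2c(1+n\sigma)^{-1/2}$, or only in $r$, by $2c(1+n\sigma^2)^{-1/2}$. For small $c$, the total variation distance of their laws is at most $\frac12$. Under one of them, any estimator errs by at least half their distance with probability at least $\frac14$. ∎

### 5.3 Central Limit Result

In this subsection, $n\sigma^2\to\infty$. We start with the score.

**Lemma 5.9.** *Along any sequence of parameters $\theta\in\Theta'$ with $J(\theta)\to J_*$, we have $\Delta(\theta)\Rightarrow\mathcal N(0,J_*)$ under $\mathbb P_\theta$.*

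*Proof.* Fix $u\in\mathbb R^K$. The large lags are uniformly small in $L^2$. It therefore suffices to fix $j\ge1$ and to treat $\sum_af_a$, where $f_a=\sum_{b=a}^{a+j}u^\top D^{-1}\nabla\psi_{a,b}$, along subsequences on which its variance converges.

Proposition 5.8 gives $\sum_a\|f_a\|_4^2\le C$ and $\max_a\|f_a\|_4\to0$. In the notation of Lemma 5.1, $\sum_af_a=\sum_iN_i$ with martingale differences $N_i=\sum_a\Pi_if_a$. The bounds in that proof give $\sum_i\|N_i\|_4^2\le C_j$ and $\max_i\|N_i\|_4\to0$. Hence $\sum_i\mathbb EN_i^4\to0$.

By the Markov property, $N_i$ depends only on the blocks $i-j,\dots,i$. So Lemma 5.1 gives $\sum_i(N_i^2-\mathbb EN_i^2)\to0$ in $L^2$. We conclude with McLeish's (1974) theorem: if $\max_i|N_i|\to0$ in $L^2$ and $\sum_iN_i^2$ tends to a constant $V$ in probability, then $\sum_iN_i\Rightarrow\mathcal N(0,V)$. ∎

The bounds (17) control the derivatives at $\theta$ only under $\mathbb P_\theta$. The next proof transfers them to $\mathbb P_{\theta^0}$.

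**Proposition 5.10 (Local asymptotic normality).** *For $\theta^0\in\Theta$ and fixed $u\in\mathbb R^K$, under $\mathbb P_{\theta^0}$,*
$$\ell(\theta^0+D^{-1}u)-\ell(\theta^0)=u^\top\Delta(\theta^0)-\tfrac12u^\top J(\theta^0)u+o_P(1).$$

*Proof.* For $t\in[0,1]$, let $\lambda(t)=\ell(\theta^0+tD^{-1}u)$, and let $\mathbb E_t$ be the expectation at this parameter. Put $V(t)=\mathbb E_t\lambda'(t)^2\le C$. By (17), $\mathbb E_t(\lambda''+V)^2\to0$ uniformly in $t$. By Lemma 5.9, (17) and a subsequence argument,
$$\sup_t|\mathbb E_t\lambda'^3|\to0,\qquad\limsup\,\sup_t\mathbb E_t(|\lambda'|-R)^+\le Ce^{-cR^2}\quad(R>0).$$
Since $\mathbb E_t\lambda'=0$, it follows that $V'=\mathbb E_t[2\lambda'(\lambda''+V)+\lambda'^3]\to0$ uniformly.

Let $A(t)=\int_t^1|\lambda''+V|$ and $y(t)=\mathbb E_t\min(1,A(t))$. The function $y$ is Lipschitz, $y(1)=0$, and almost everywhere
$$|y'|\le\mathbb E_t|\lambda''+V|+\mathbb E_t\big[|\lambda'|\min(1,A)\big]\le o(1)+Ry+\mathbb E_t(|\lambda'|-R)^+.$$
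Gronwall's inequality gives $\limsup y(0)\le Ce^{R-cR^2}$. Letting $R\to\infty$, we get $A(0)\to0$ in $\mathbb P_{\theta^0}$-probability. The claim follows from $\lambda(1)-\lambda(0)=\lambda'(0)+\int_0^1(1-t)\lambda''(t)\,dt$. ∎

*Proof of Theorem 2.* The upper bound on $I$ is part of (17). For the lower bound, Proposition 5.2 with $\nu=2$ and the Cauchy–Schwarz inequality give
$$c|D(\theta'-\theta)|^2\le\mathbb E_\theta\big(\mathbb P_{\theta'}(X)/\mathbb P_\theta(X)-1\big)^2.$$
Letting $\theta'\to\theta$ along lines, with the design fixed, yields $I(\theta)\succeq cD^2$.

Write $\Delta$ and $J$ for the values at $\theta^0$. Eventually $D_1=D$. The bound on $\nabla Y$ and Morrey's inequality show that, on each ball, the Hölder-$\frac12$ norm of $Y$ is bounded in probability. The same is true of
$$\exp\big((u^\top\Delta-\tfrac12u^\top Ju)/(2K)\big),$$
which is also bounded away from zero on the ball, in probability. Hence Proposition 5.10 holds uniformly on balls.

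By Theorem 1, the maximizer $\hat u=D(\hat\theta-\theta^0)$ is tight. So is $J^{-1}\Delta$, and $D(\Theta-\theta^0)$ eventually contains every fixed ball. Comparing the likelihood at these two points and using $J\succeq c\,\mathrm{Id}$ gives
$$\hat u=J^{-1}\Delta+o_P(1),\qquad2(\ell(\hat\theta)-\ell(\theta^0))=\Delta^\top J^{-1}\Delta+o_P(1).$$
The matrix $B=I(\theta^0)^{1/2}D^{-1}$ is bounded, because $B^\top B=J$. The vector $BJ^{-1}\Delta=I(\theta^0)^{-1/2}\nabla\ell(\theta^0)$ has covariance $\mathrm{Id}_K$. Lemma 5.9, applied along subsequences on which $B$ converges, gives both limit laws. The moments converge by Theorem 1. ∎

### 5.4 Invertibility of the Fisher Information

**Lemma 5.11.** *For every $\epsilon>0$ there are $w\in\mathbb N$ and $\kappa>0$ such that, for every design and every $v$,*
$$\gamma_w(v)\le\kappa\sigma\quad\Longrightarrow\quad\sup_{\theta\in\Theta'}\|\partial_v\ell\|_2^2\le\epsilon n\sigma.$$

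*Proof.* Lemma 5.1, (13) and (14) give
$$\|\partial_v\ell\|_2^2\le C\Big(n\gamma_1(v)+\sum_as_a^{3/2}+n\sigma^2\Big)\le Cn\sigma(\kappa+\sqrt\sigma).$$
For small $\kappa$, this settles the case $\sigma\le\sigma_1$, where $\sigma_1>0$ depends on $\epsilon$.

For the other case, we claim that for every $w$ and $\epsilon'>0$,
$$\|\partial_v\ell_W\|_2^2\le\epsilon'+C_{w,\epsilon'}\,v^\top G_Wv\qquad(|W|\le w).\tag{19}$$
By (2), $\|\partial_v\ell_W\|_4\le C_w$. So it suffices to show that $\|\partial_v\ell_W\|_1\to0$ along any sequence of windows, parameters and vectors with $v^\top G_Wv\to0$.

Pass to a subsequence with $v\to v_*$ and $\delta_W(k,l)\to\delta_*(k,l)\in[0,\infty]$. The limit of $G_W$ is block diagonal, and its blocks are Gaussian kernel matrices. Hence $v_*$ sums to zero on every class of the equivalence relation $\delta_*(k,l)=0$.

Give all populations of a class the frequencies of one representative, and call the resulting law of the data $\tilde{\mathbb P}_\theta$. It depends on $q$ only through the masses of the classes, so $\partial_{v_*}\tilde{\mathbb P}_\theta=0$. Squared Hellinger distance is subadditive over products. The modification therefore changes the law of the data given $Z$ by $o(1)$ in total variation, uniformly in $Z$. By (2),
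$$\|\partial_v\ell_W\|_1\le C_w|v-v_*|+\sum_x\big|\partial_{v_*}(\mathbb P_\theta-\tilde{\mathbb P}_\theta)(X_W=x)\big|\to0.$$
This proves (19).

The lags $\ge w$ in (1) contribute at most $C\sqrt n/w$ to $\|\partial_v\ell\|_2$. Every other term is a signed sum of at most four $\ell_W$ with $|W|\le w$. Lemma 5.1 and (19) give
$$\frac1n\|\partial_v\ell\|_2^2\le Cw^{-2}+C_w\big(\epsilon'+C_{w,\epsilon'}\kappa\big).$$
Choose $w$, then $\epsilon'$, then $\kappa$, so that this is at most $\epsilon\sigma_1$. ∎

*Proof of Theorem 3.* (a) Sufficiency is part of Theorem 2. If (B2) fails, then for every $\epsilon$ the hypothesis of Lemma 5.11 holds, for some $v$, in infinitely many designs. So $\liminf\lambda_{\min}(J(\theta^0))=0$.

(b) Each of the three statements implies $\liminf\sigma>0$. This follows from (4), from (17), and from the lower bound in Theorem 1, respectively. We may thus assume that all diagonal entries of $D$ are of order $\sqrt n$. Statement 1 is then (B2). It is equivalent to statement 2 by (a), and it implies statement 3 by Theorem 1.

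Suppose that (B2) fails, and let $\epsilon>0$. By Lemma 5.11 and (18), infinitely many designs have two points of $\Theta$ at distance $c(\epsilon n)^{-1/2}$ whose laws are within $\frac12$ in total variation. Since $\epsilon$ is arbitrary, statement 3 fails. ∎

## 6 Discussion

The precision of inference in the Linkage Model is governed by $n\sigma$ and $n\sigma^2$ rather than by the number of markers. Once $\sigma$ is of order one and (B2) holds, further markers improve only the constants. When $\sigma$ is small, the admixture time is harder to estimate than the ancestry. Both $\sigma$ and $\gamma_w$ can be computed from the reference frequencies and the genetic map, so they can be used to compare marker sets before genotyping. Phasing changes neither the rates nor the criterion.

Some questions remain open. If (B2) fails, the MLE may still be asymptotically normal at slower rates, which we do not determine. Like Heinzel (2025a), we assume known allele frequencies and a compact parameter set. In particular, the boundary $r=\infty$ is excluded, and we make no claim about the null distribution of the test of the Admixture Model proposed there.

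## References

- Abraham, K., Gassiat, E., Naulet, Z. (2023). Fundamental limits for learning hidden Markov model parameters. *IEEE Trans. Inform. Theory* 69.
- Alexandrovich, G., Holzmann, H., Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika* 103.
- Allman, E., Matias, C., Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Baum, L., Petrie, T. (1966). Statistical inference for probabilistic functions of finite state Markov chains. *Ann. Math. Statist.* 37.
- Bickel, P., Ritov, Y. (1996). Inference in hidden Markov models I. *Bernoulli* 2.
- Bickel, P., Ritov, Y., Rydén, T. (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.* 26.
- Boyen, X., Koller, D. (1998). Tractable inference for complex stochastic processes. *Proc. UAI*.
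- Chigansky, P. (2009). Maximum likelihood estimator for hidden Markov models in continuous time. *Stat. Inference Stoch. Process.* 12.
- Cohen, J., Iwasa, Y., Rautu, G., Ruskai, M., Seneta, E., Zbaganu, G. (1993). Relative entropy under mappings by stochastic matrices. *Linear Algebra Appl.* 179.
- Dette, H., Heinzel, C. S., Lange, Z. K., Pfaffelhuber, P. (2026). Testing for single-population ancestry in the Admixture Model. arXiv:2606.01990.
- Diehn, M., Munk, A., Rudolf, D. (2019). Maximum likelihood estimation in hidden Markov models with inhomogeneous noise. *ESAIM Probab. Stat.* 23.
- Douc, R. (2005). Non singularity of the asymptotic Fisher information matrix in hidden Markov models. arXiv:math/0511631.
- Falush, D., Stephens, M., Pritchard, J. (2003). Inference of population structure using multilocus genotype data: linked loci and correlated allele frequencies. *Genetics* 164.
- Heinzel, C. S. (2025a). Statistical test to compare the Linkage Model and the Admixture Model based on central limit results. arXiv:2509.12734.
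- Heinzel, C. S. (2025b). Consistency and central limit results for the maximum likelihood estimator in the Admixture Model. *Theor. Popul. Biol.*
- Hirschman, I. (1953). A convexity theorem for certain groups of transformations. *J. Analyse Math.* 2.
- Ibragimov, I., Has'minskii, R. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.
- Jensen, J. L. (2011). Asymptotic normality of M-estimators in nonhomogeneous hidden Markov models. *J. Appl. Probab.* 48A.
- Kim, J. W., Mehta, P. (2023). Variance decay property for filter stability. arXiv:2305.12850.
- Leroux, B. (1992). Maximum-likelihood estimation for hidden Markov models. *Stochastic Process. Appl.* 40.
- Loh, P.-R., et al. (2013). Inferring admixture histories of human populations using linkage disequilibrium. *Genetics* 193.
- McDonald, C., Yüksel, S. (2020). Exponential filter stability via Dobrushin's coefficient. *Electron. Commun. Probab.* 25.
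- McLeish, D. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* 2.
- Pfaffelhuber, P., Rohde, A. (2022). A central limit theorem concerning uncertainty in estimates of individual admixture. *Theor. Popul. Biol.* 148.
- Pham, T., Le, D., Rinaldo, A., Ho, N. (2026). The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680.
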